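\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\DR}{\operatorname{DR}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\title{Second-Order Minimax Gram-Determinant Bounds\\
for Unit Decompositions of the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $\alpha>1$ and $0<\beta\le1$, and select $\lfloor\beta n\rfloor$ vectors from a unit decomposition of the identity in $\R^n$ with $\lfloor\alpha n\rfloor$ vectors, where $n$ is large. For $\beta<1$, we show that the best Gram determinant that can always be guaranteed exceeds the Cauchy--Binet bound by a factor $\exp\Theta(\sqrt n)$. For $\beta=1$, where Zhang proved the factor to be $e^{o(n)}$, we place it between $e^{c\sqrt n}$ and $e^{C\sqrt{n\log n}}$. It follows that the least number of vectors needed to refute Gonz\'alez Merino and Schymura's conjectured value lies between $2n+c\sqrt n$ and $2n+C\sqrt{n\log n}$. The lower bounds come from a determinant inequality for symmetric contractions.
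\end{abstract}

\section{Introduction}

The Dvoretzky--Rogers lemma \cite{DR} finds a large simplex among the contact points of a convex body with its John ellipsoid. In their work on Makai's reverse isodiametric conjecture, Gonz\'alez Merino and Schymura \cite{GMS} asked for its optimal form. The data are
\begin{equation}\label{eq:dec}
 u_1,\dots,u_m\in\mathbb S^{n-1},\qquad \lambda_1,\dots,\lambda_m\ge0,\qquad
 \sum_{a=1}^m\lambda_au_au_a^\top=I_n .
\end{equation}
As in \cite{Zhang}, we call this a unit decomposition with $m$ labels; repeated vectors and zero weights are allowed. For $B\subseteq[m]$, let $c_B=\det(\langle u_a,u_b\rangle)_{a,b\in B}$. For $1\le j\le n\le m$, put
\[
 \cD(m,n,j)=\inf_{(u,\lambda)}\ \max_{|B|=j}c_B .
\]
The constant $\DR(m,n,j)$ of \cite{GMS} is the largest $j$-dimensional volume of a simplex $\operatorname{conv}(\{0\}\cup\{u_a:a\in B\})$ that can always be guaranteed. It equals $\sqrt{\cD(m,n,j)}/j!$.

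Averaging by means of the Cauchy--Binet formula gives
\begin{equation}\label{eq:avg}
 \cD(m,n,j)\ge L_{m,n,j}:=\Bigl(\frac mn\Bigr)^j\binom nj\Big/\binom mj .
\end{equation}
For $j=n$ this is due to Pe{\l}czy\'nski and Szarek \cite[Proposition~2.1]{PS}; see also \cite{FNZ}. The general case is \cite[Theorem~1.5]{GMS}, where equality is shown for $m=n$ and $m=n+1$. When $j=n$ and $m$ is unrestricted, one may take $m=\binom{n+1}2$. Then \eqref{eq:avg} improves the classical guarantee $n!/n^n$ only by a factor tending to $e$.

Conjecture~4.8 of \cite{GMS} asserted that $\cD(\binom{n+1}2,n,n)=(n+1)/2^n$. Zhang \cite{Zhang} disproved it for large $n$, noting that the failure also follows from \cite[Theorem~5.1]{PS}. The main theorem of \cite{Zhang} uses Haar frames to show that, for fixed $\alpha>1$,
\begin{equation}\label{eq:zhang}
 \cD(\lfloor\alpha n\rfloor,n,n)^{1/n}\longrightarrow(1-1/\alpha)^{\alpha-1}.
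\end{equation}
Equivalently, \eqref{eq:avg} loses a factor $e^{o(n)}$ in this case. This leaves the following question.
\begin{center}
\begin{minipage}{0.88\linewidth}\centering\itshape
When $m$, $n$ and $j$ are proportional, by how much does the optimal guarantee exceed the averaging bound?
\end{minipage}
\end{center}

\begin{theorem}\label{thm:main}
For every $0<\eta\le\frac12$ there are $c,C,n_0>0$ with the following property. If $n\ge n_0$, $(1+\eta)n\le m\le n/\eta$ and $\eta n\le j\le n$, then
\[
 c\sqrt n\ \le\ \log\frac{\cD(m,n,j)}{L_{m,n,j}}\ \le\ C\sqrt{n\log\frac{en}{n-j+1}} .
\]
\end{theorem}

In particular, by Stirling's formula, for fixed $\alpha>1$ and $0<\beta<1$,
\[
 \log\cD(\lfloor\alpha n\rfloor,n,\lfloor\beta n\rfloor)
 =n\log\frac{(1-\beta/\alpha)^{\alpha-\beta}}{(1-\beta)^{1-\beta}}+\Theta(\sqrt n),
\]
with a positive second term. For $j=n$ the theorem refines \eqref{eq:zhang}: the second term lies between $c\sqrt n$ and $C\sqrt{n\log n}$. We do not close this last gap of $\sqrt{\log n}$. The main contribution is the lower bound, which concerns every decomposition. We know of no published bound that improves \eqref{eq:avg} by an unbounded factor in this range.

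By \eqref{eq:zhang}, $\lfloor\alpha n\rfloor$ labels suffice to beat the conjectured value when $\alpha>2$ and $n$ is large. The case $\alpha=2$ was left open in \cite{Zhang}. It turns out that $2n$ labels do not suffice.

\begin{corollary}\label{cor:threshold}
Let $m_*(n)$ be the least $m$ with $\cD(m,n,n)<(n+1)/2^n$. There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,
\[
 2n+c\sqrt n\le m_*(n)\le 2n+C\sqrt{n\log n}.
\]
\end{corollary}

The lower bound also survives when the number of labels is unrestricted.

\begin{corollary}\label{cor:all}
There is an absolute constant $c>0$ such that $\cD(m,n,n)\ge e^{c\sqrt n}\,n!/n^n$ for all sufficiently large $n$ and all $m\ge n$.
\end{corollary}

All these lower bounds rest on one inequality. Write $D_x$ for the diagonal matrix with diagonal $x$, and $\|\cdot\|$ for the operator norm.

\begin{theorem}\label{thm:det}
For every $0<\rho\le1$ there are $c,N_0>0$ such that the following holds. If $W$ is a real symmetric matrix of order $N\ge N_0$ with $\|W\|\le1$ and $\tr W^2\ge\rho N$, then
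\[
 \max_{x\in[-1/2,1/2]^N}\det(I+D_xW)\ge e^{c\sqrt N}.
\]
\end{theorem}

For comparison, this determinant has mean $1$ over the cube. The scale $\sqrt N$ is that of the Bohnenblust--Hille inequality \cite{BH}. However, we need a one-sided bound for $\log\det$, whose negative values can be of order $N$.

The proof of Theorem~\ref{thm:det} has three ingredients. First, we pass to a matrix with small entries and choose an adapted Euclidean structure, by a variant of Lewis's position \cite{Lewis} (Section~\ref{sec:base}). Second, we show that $\log\det$ can be increased in terms of the trace norm of its Hessian (Section~\ref{sec:mart}). The idea of following the Hessian comes from Subag's spin-glass algorithm \cite{Subag}, and martingale walks in the cube are familiar from discrepancy theory \cite{LM}. Third, we prove that this trace norm is large at a random point (Section~\ref{sec:trace}). The reason is that a suitable contraction of the fourth derivative is, up to small terms, a sum of squares. To exploit this we use a Khintchine inequality of Haagerup and Pisier \cite{HP}.

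Section~\ref{sec:main} deduces Theorem~\ref{thm:main}. Its upper bound is the moment method of \cite{Zhang}, run with an order that grows with $n$. Section~\ref{sec:cons} proves the corollaries.

\section{Choosing a base point and a Euclidean structure}\label{sec:base}

In Sections~\ref{sec:base}--\ref{sec:trace}, the constants $c,C$ and those implicit in $\lesssim$ depend only on $\rho$. We write $\|A\|_p$ for Schatten norms, $|v|_p$ for $\ell_p$ norms, $|v|=|v|_2$, and $\langle A,B\rangle=\tr A^\top B$. The entrywise product is $\circ$; recall that $\|A\circ B\|\le\|A\|\|B\|$.

For a symmetric matrix $A$ and $\|D_xA\|<1$, put
\[
 G_A(x)=\log\det(I+D_xA),\qquad R_A(x)=(I+AD_x)^{-1}A .
\]
The matrix $R=R_A(x)$ is symmetric. If $r_k$ denotes its $k$-th column, then
\begin{equation}\label{eq:deriv}
 \partial_kG_A=R_{kk},\qquad \partial_kR=-r_kr_k^\top,\qquad
 G_A(z+x)=G_A(z)+G_{R_A(z)}(x).
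\end{equation}
In particular, the Hessian of $G_A$ is $-R\circ R$.

Let $W$ be as in Theorem~\ref{thm:det}. We shall derive a contradiction from the assumption
\begin{equation}\label{eq:assume}
 \max_{[-1/2,1/2]^N}G_W\le\frac{\sigma\tau N}{16},\qquad\text{where}\quad
 \sigma=\frac{\rho}{200},\quad \tau=\frac{\delta}{\sqrt N},
\end{equation}
when $\delta\in(0,1)$ is small and $N$ is large in terms of $\rho$. No implicit constant depends on $\delta$.

\subsection{A position for products of columns}

Let $A$ be symmetric of order $d$, with columns $a_k$, and put $a_{kl}=a_k\circ a_l$. If $\|A\|\le1$, then
\begin{equation}\label{eq:frame}
 \sum_{k,l}a_{kl}a_{kl}^\top=A^2\circ A^2\preceq I .
\end{equation}
Given a matrix $0\prec M\preceq I$, we write
\[
 F_{kl}=M^{1/2}a_{kl},\qquad f=\sum_{k,l}|F_{kl}|^4,\qquad
 K=\sum_{k,l}|F_{kl}|^2F_{kl}F_{kl}^\top .
\]

\begin{lemma}\label{lem:lewis}
For every $0<\eps<1$ there is such an $M$ with $\tr(I-M)\le\eps d$ and $\|K\|\le(1+f)/(\eps d)$.
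\end{lemma}

\begin{proof}
Minimise $\log(1+f)-\frac2{\eps d}\log\det M$ over $0\prec M\preceq I$. The minimum is attained, because the function tends to infinity as $\det M\to0$. For $E\succeq0$, the matrix $M^{1/2}(I-tE)M^{1/2}$ is admissible for small $t\ge0$. Differentiating at $t=0$ gives
\[
 \langle K,E\rangle\le\frac{1+f}{\eps d}\tr E,
\]
which bounds $\|K\|$. Now let $E$ be the spectral projection of $M$ for the eigenvalues below $1$. Small negative $t$ are then admissible too, so equality holds. Since $\langle K,E\rangle\le\tr K=f$, we get $\tr(I-M)\le\tr E\le\eps d$.
\end{proof}

\subsection{Passing to a regular submatrix}

The parameter $\Lambda$ below measures the eventual gain in units of $\sqrt d$. Part~(c) will ensure that our losses are controlled by $\Lambda$ rather than by $d$.

\begin{proposition}\label{prop:base}
Under \eqref{eq:assume}, there are $d\in[N/2,N]$, a symmetric matrix $A$ of order $d$, a matrix $0\prec M\preceq I$ and $\eps\in(0,1)$ such that, with $\Lambda=\eps\sqrt f$:
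\begin{enumerate}
\item[(a)] $\|A\|\le\frac12$, $\max_{i,j}A_{ij}^2\le\tau$, and $G_A\le\tau d$ on $[-1,1]^d$;
\item[(b)] $\Lambda\gtrsim1$ and $\|K\|\lesssim f/(\eps d)$;
\item[(c)] $\tr(A\circ A)^{12}\lesssim\Lambda^{21}$ and $\max_j\sum_iA_{ij}^4\lesssim\sqrt\Lambda\,d^{-1/2-1/924}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z$ maximise $G_W(x)-\tau|x|^2$ on $[-\frac12,\frac12]^N$. Comparison with $x=0$ gives $G_W(z)\ge\tau|z|^2$, so $|z|^2\le\sigma N/16$. Hence $J_0=\{i:|z_i|\le\frac14\}$ omits at most $\sigma N$ indices. Put $Z=R_W(z)$. Then $\|Z\|\le2$ and $\|Z\|_2\ge\frac23\|W\|_2$. The optimality conditions on $J_0$ are
\[
 Z_{ii}=2\tau z_i\quad(i\in J_0),\qquad (Z\circ Z)_{J_0}+2\tau I\succeq0,
\]
where a set as subscript denotes a principal submatrix. The $2\times2$ minors give $Z_{ij}^2\le3\tau$ for $i,j\in J_0$.

For $J\subseteq J_0$, put $A_J=Z_J/4$ and $H_J=A_J\circ A_J$. Since $\tr H_J\le\tau N$ and $H_J\succeq-\frac\tau8I$, we have
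\begin{equation}\label{eq:nuclear}
 \|H_J\|_1\le2\sqrt N .
\end{equation}
Define
\[
 T(J)=e+\tr H_J^{12}+N^{6/11}\max_{i\in J}(H_J^2)_{ii},
\]
and choose $J\subseteq J_0$ to maximise $|J|+\sigma N/\log T(J)$. Write $A=A_J$, $d=|J|$, $T=T(J)$ and $h=\sigma/\log T$. By maximality, $d\ge(1-2\sigma)N$, and
\begin{equation}\label{eq:stationary}
 T(J')\ge\sqrt T\qquad\text{whenever }J'\subseteq J\text{ and }|J\setminus J'|\le hN .
\end{equation}
By \eqref{eq:deriv}, $G_A(x)=G_W(z+x/4)-G_W(z)$, where $x$ is extended by zero. This proves (a).

Next, $16\|A\|_2^2\ge\frac49\rho N-16\sigma N\ge\rho N/4$. Therefore
\[
 \sum_{k,l}|a_{kl}|^2=\sum_i(A^2)_{ii}^2\ge\|A\|_2^4/d\ge2\eps_0d,\qquad \eps_0:=\rho^2/8192 .
\]
For each integer $s\ge0$, apply Lemma~\ref{lem:lewis} with $\eps_s=2^{-s}\eps_0$, obtaining $M_s$ and $f_s$. By \eqref{eq:frame},
\begin{equation}\label{eq:lost}
 \sum_{k,l}a_{kl}^\top(I-M_s)a_{kl}\le\eps_sd .
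\end{equation}
Thus $\eps_0d\le\sum a_{kl}^\top M_sa_{kl}\le d$, and so $\eps_0^2\le f_s\le d^2$. Take $(\eps,M)$ to be a pair $(\eps_s,M_s)$ maximising $\eps_s\sqrt{f_s}$. Then (b) holds, and $f_s\lesssim4^s\Lambda^2$ for all $s$.

To prove (c), consider $\Sigma=H_J^2$, whose entries are $\Sigma_{kl}=|a_{kl}|^2$. Write $\Sigma=\sum_{s\ge0}\Sigma^{(s)}$, where $\Sigma^{(0)}$ retains the entries at most $8/d$, and $\Sigma^{(s)}$ retains those in $(8^s/d,8^{s+1}/d]$ for $s\ge1$. An entry of the latter kind satisfies
\[
 \Sigma_{kl}\le2a_{kl}^\top(I-M_s)a_{kl}\qquad\text{or}\qquad
 \Sigma_{kl}\le4d\,8^{-s}(a_{kl}^\top M_sa_{kl})^2 .
\]
By \eqref{eq:lost}, the entries of $\Sigma^{(s)}$ therefore sum to $O(\Lambda^22^{-s}d)$. This also holds for $s=0$, by \eqref{eq:frame}.

Put $Q=C\Lambda^2/h$, with $C$ so large that $Q\ge1/h$. For large $C$, Markov's inequality lets us delete at most $hN/2$ indices so that, for every $s$, each remaining row of $\Sigma^{(s)}$ has sum at most $Q2^{-2s/3}$. On the remaining set $J''$,
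\[
 \|\Sigma^{(s)}_{J''}\|\le Q2^{-2s/3},\qquad
 \|\Sigma^{(s)}_{J''}\|_2^2\le8^{s+1}Q2^{-2s/3},\qquad
 \|\Sigma^{(s)}_{J''}\|_6^6\le8Q^52^{-s/3}.
\]
Since $0\le H_{J''}^2\le\Sigma_{J''}$ entrywise, the triangle inequality gives $\tr H_{J''}^{12}\lesssim Q^5$. By H\"older's inequality and \eqref{eq:nuclear},
\[
 \tr H_{J''}^2\le\|H_{J''}\|_1^{10/11}(\tr H_{J''}^{12})^{1/11}\lesssim N^{5/11}Q .
\]
Deleting at most $hN/2$ further indices leaves a set $J'$ on which $(H_{J'}^2)_{ii}\lesssim N^{-6/11}Q/h$. Deletion does not increase the trace of a power of a nonnegative matrix, so $T(J')\lesssim Q^5$.

Now \eqref{eq:stationary} gives $\sqrt T\lesssim\Lambda^{10}\log^5T$, whence $T\lesssim\Lambda^{21}$. Finally, $\sum_iA_{ij}^4$ is at most both $N^{-1/2}$ and $TN^{-6/11}$. The geometric mean of these bounds with weights $41/42$ and $1/42$ completes (c).
\end{proof}

\section{Moving the diagonal along martingales}\label{sec:mart}

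Fix the objects of Proposition~\ref{prop:base}, and put
\[
 \kappa=\sqrt{f/d},\qquad \gamma=\sqrt{fd}=\kappa d=f/\kappa .
\]
Since $f\gtrsim1$, we may take $\delta$ so small that $\tau\le\kappa$. For $x\in[-1,1]^d$, write $G=G_A(x)$, $R=R_A(x)$, and
\[
 H=R\circ R,\qquad X=M^{1/2}HM^{1/2},\qquad b_{kl}=r_k\circ r_l,\qquad F_{kl}(x)=M^{1/2}b_{kl}.
\]
The symbol $F_{kl}$ without an argument still means $F_{kl}(0)$. We have $\|R\|\le1$. Hence $H$ is symmetric and nonnegative with row sums at most $1$, so $\|H\|\le1$. Also $|b_{kl}|^2=(H^2)_{kl}$.

\subsection{Two stable quantities}

Let $\varphi(s)=s^2/(\kappa+s)$. For a symmetric matrix $S$ with $\|S\|\le1$, define
\[
 \Theta_S(x)=\|H\|_2^2+\sum_iR_{ii}^2+\|S\circ R\|_2^2,\qquad
 \Psi(x)=\sum_{k,l}\varphi\bigl(|F_{kl}(x)-F_{kl}|^2\bigr),
\]
and let $\Theta_*=\sup_S\Theta_S$. From $\varphi(4s)\le16\varphi(s)$ and $\varphi(s)\le s^2/\kappa$ we get
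\begin{equation}\label{eq:phi1}
 \sum_{k,l}\varphi(|F_{kl}(x)|^2)\le16(\Psi(x)+\gamma).
\end{equation}
Treating $s\ge\kappa$ and $s\le\kappa$ separately, we also find
\begin{equation}\label{eq:phi2}
 as\le2\varphi(s)+\kappa a^2\qquad(0\le a\le1,\ s\ge0).
\end{equation}

For a matrix $V\succeq0$, let $\cL_V=\frac12\sum V_{kl}\partial_k\partial_l$. By \eqref{eq:deriv},
\begin{equation}\label{eq:generator}
 \cL_VG=-\tfrac12\langle V,H\rangle,\qquad
 \dot R:=\cL_VR=R(V\circ R)R,\qquad
 \cL_VH_{ij}=2R_{ij}\dot R_{ij}+b_{ij}^\top Vb_{ij}.
\end{equation}

\begin{lemma}\label{lem:stable}
Suppose that $0\preceq V\preceq I$ and $|V_{kl}|\le|(I-S)_{kl}|$ for all $k,l$. Then, on $[-1,1]^d$,
\[
 \cL_V\Theta_S\lesssim\Theta_S,\qquad \cL_V\Psi\lesssim\Psi+\gamma+\Theta_S .
\]
\end{lemma}

\begin{proof}
We have $\|\dot R\|_2^2\le\|V\circ R\|_2^2\le2\Theta_S$. With $\Omega=I+S\circ S$, we have $\Theta_S=\|H\|_2^2+\langle\Omega,H\rangle$ and $\|\Omega\|\le2$. Therefore
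\begin{align*}
 \cL_V\Theta_S&=\sum_{i,j}(4R_{ij}^3+2\Omega_{ij}R_{ij})\dot R_{ij}
   +\sum_{i,j}(6H_{ij}+\Omega_{ij})\,b_{ij}^\top Vb_{ij}\\
 &\lesssim\sqrt{\Theta_S}\,\|\dot R\|_2+\langle6H+\Omega,H^2\rangle\lesssim\Theta_S .
\end{align*}

For the second assertion, put $\Phi(v)=\varphi(|v|^2)$ and $\vartheta(s)=s/(\kappa+s)$. Since $\varphi'\le2\vartheta$ and $s\varphi''\le2\vartheta$,
\[
 |\nabla\Phi|^2\le16\Phi,\qquad \nabla^2\Phi(v)\preceq12\vartheta(|v|^2)I .
\]
With $s_{kl}=|F_{kl}(x)-F_{kl}|^2$, the chain rule gives
\begin{equation}\label{eq:chain}
 \cL_V\Psi\lesssim\Psi+\sum_{k,l}|\cL_Vb_{kl}|^2+\sum_{k,l}\vartheta(s_{kl})\sum_p|\partial_pF_{kl}(x)|^2 .
\end{equation}
The $i$-th coordinate of $\cL_Vb_{kl}$ is
\[
 \dot R_{ik}R_{il}+R_{ik}\dot R_{il}+\bigl(R(V\circ r_ir_i^\top)R\bigr)_{kl}.
\]
So the first sum in \eqref{eq:chain} is $O(\|\dot R\|_2^2+\langle V\circ V,H^2\rangle)=O(\Theta_S)$. Next, $\partial_pb_{kl}=-R_{pk}b_{pl}-R_{pl}b_{kp}$, so
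\[
 |\partial_pF_{kl}(x)|^2\le2H_{pk}|F_{pl}(x)|^2+2H_{pl}|F_{kp}(x)|^2 .
\]
As $\vartheta$ is increasing, $\vartheta(s)s'\le\varphi(s)+\varphi(s')$. Since $H$ has row sums at most $1$, \eqref{eq:phi1} bounds the second sum in \eqref{eq:chain} by $O(\Psi+\gamma)$.
\end{proof}

\subsection{The gain from the Hessian}

Let $y\in[-\frac12,\frac12]^d$, let $S$ be a symmetric contraction, and put $\Gamma=I-S$. Let $g_t$ be a Brownian motion with covariance $t\Gamma$. For $0\le t\le\frac12$, define
\[
 \psi_i=e^{t\Gamma_{ii}/2}\cos g_{t,i},\qquad
 \chi_i=e^{t\Gamma_{ii}/2}\sin g_{t,i},\qquad x_t=y+\chi/8 .
\]
We call $(x_t)$ the \emph{run} from $y$ directed by $S$. Since $|\psi_i|,|\chi_i|<2$, it stays in $[-1,1]^d$. By It\^o's formula it is a martingale with covariance rate $V=D_\psi\Gamma D_\psi/64$, and this matrix satisfies the hypotheses of Lemma~\ref{lem:stable}. Gronwall's lemma gives
\begin{equation}\label{eq:gronwall}
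 \E\Theta_S(x_t)\lesssim\Theta_S(y),\qquad
 \E\Psi(x_t)\lesssim\Psi(y)+t\bigl(\gamma+\Theta_S(y)\bigr).
\end{equation}

\begin{lemma}\label{lem:gain}
For $y\in[-\frac12,\frac12]^d$ and $0<t\le\frac12$,
\[
 \max_{[-1,1]^d}G\ge G(y)+\frac t{128}\|X(y)\|_1-Ct^2\bigl(\Psi(y)+\gamma\bigr)-C\Theta_*(y).
\]
\end{lemma}

\begin{proof}
Let $U$ be the sign of the symmetric matrix $X(y)$. Take the run from $y$ directed by $S=M^{1/2}UM^{1/2}$, so that $\langle S,H(y)\rangle=\|X(y)\|_1$. By \eqref{eq:generator} and \eqref{eq:gronwall},
\begin{equation}\label{eq:rate}
 128\,\frac d{dt}\E G(x_t)=\sum_{i,j}S_{ij}\E[\psi_i\psi_jH_{ij}]-O(\Theta_S(y)).
\end{equation}

We first remove the factors $\psi_i\psi_j$. Their mean is $\cosh(t\Gamma_{ij})=1+O(\Gamma_{ij}^2)$. For the covariances we use the Gaussian identity
\[
 \Cov(u(g_t),v(g_t))=t\int_0^1\E\langle\nabla u(g^\theta),\Gamma\nabla v(g_t)\rangle\,d\theta,
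 \qquad g^\theta=\theta g_t+\sqrt{1-\theta^2}\,\tilde g_t,
\]
where $\tilde g_t$ is an independent copy of $g_t$. With a superscript denoting evaluation at $g^\theta$, it yields
\[
 \sum_{i,j}S_{ij}\Cov(\psi_i\psi_j,H_{ij})
 =\frac t2\int_0^1\E\tr\bigl(D_{\chi^\theta}(\Gamma\circ R)D_\psi RD_{\psi^\theta}(S\circ R)\bigr)\,d\theta .
\]
The trace is $O(\|\Gamma\circ R\|_2\|S\circ R\|_2)$. Hence the right side of \eqref{eq:rate} equals $\E\langle S,H(x_t)\rangle+O(\Theta_S(y))$.

It remains to follow $\langle S,H\rangle$ along the run. By \eqref{eq:generator},
\[
 \cL_V\langle S,H\rangle=2\langle S\circ R,\dot R\rangle+\sum_{k,l}V_{kl}\,F_{kl}(x)^\top UF_{kl}(x).
\]
The first term is $O(\Theta_S)$. By \eqref{eq:phi2}, \eqref{eq:phi1} and $\kappa\|S\|_2^2\le\gamma$, the second has absolute value at most
\[
 \sum_k|b_{kk}|^2+\sum_{k,l}|S_{kl}||F_{kl}(x)|^2\lesssim\Theta_S+\Psi+\gamma .
\]
Thus $\E\langle S,H(x_t)\rangle\ge\|X(y)\|_1-Ct(\Psi(y)+\gamma+\Theta_S(y))$. Integrating \eqref{eq:rate} proves the lemma.
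\end{proof}

\subsection{A random starting point}

Let $0<t_0\le\frac12$. Starting at $0$, perform two successive runs directed by $S=0$, each of duration $t_0$. The endpoint is
\begin{equation}\label{eq:y}
 y_i=\tfrac18e^{t_0/2}\bigl(\sin(\sqrt{t_0}\,g'_i)+\sin(\sqrt{t_0}\,g''_i)\bigr),
\end{equation}
where $g',g''$ are independent standard Gaussian vectors. Note that $y\in[-\frac12,\frac12]^d$. Put
\[
 \tau'=\tau+\sqrt\Lambda\,d^{-1/2-10^{-5}}.
\]

\begin{lemma}\label{lem:noise}
The following hold uniformly in $t_0$.
\begin{enumerate}
\item[(a)] $\E G(y)\ge-C\tau d$ and $\E\Psi(y)\lesssim t_0\gamma$.
\item[(b)] $R(y)=\widetilde R+\widehat R$ with $\E\max_{i,j}\widetilde R_{ij}^2\lesssim\tau'$ and $\E\|\widehat R\|_2^2\lesssim\tau d$. Moreover, $\E\Theta_*(y)\lesssim\tau'd$.
\item[(c)] $\E\tr H(y)^{12}\lesssim\Lambda^{21}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Psi(0)=0$ and $\Theta_0(0)\le2\tau d\le2\gamma$. Along both runs $V$ is diagonal, so $\cL_VG\ge-\Theta_0$. Part~(a) now follows from \eqref{eq:gronwall}, which also gives $\E\Theta_0\lesssim\tau d$ at all times.

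Here $\dot R=RD_\zeta R$, with $\zeta_k=V_{kk}R_{kk}$. Put $q=2000$ and $r_*=\max_{i,j}|R_{ij}|$. The map $\zeta\mapsto RD_\zeta R$ is a contraction from $\ell_p$ to the entrywise $\ell_p$ norm for $p=2$ and $p=\infty$. By the Riesz--Thorin theorem, it is one for $p=4q$. Also, by Young's inequality,
\[
 \sum_{i,j}R_{ij}^{4q-2}(H^2)_{ij}=\sum_{i,j,k}H_{ik}R_{ij}^{4q-2}R_{kj}^2\le\sum_{i,j}R_{ij}^{4q}.
\]
Together with H\"older's inequality, these facts give $\cL_V\sum R_{ij}^{4q}\lesssim\sum R_{ij}^{4q}$. The initial value is at most $\tau^{2q-1}d$. So at all times
\begin{equation}\label{eq:maxentry}
 \E r_*^{4q}\lesssim d^{3/2-q}.
\end{equation}

Next consider $\nu_j=\sum_iR_{ij}^4=(H^2)_{jj}$. Since $|RD_\zeta r_j|_4\le|RD_\zeta r_j|\le r_*$, we have
\[
 \cL_V\nu_j\le4\nu_j^{3/4}r_*+6(H^3)_{jj}\le4\nu_j^{3/4}r_*+6\nu_j,\qquad
 |\nabla\nu_j|\le4|r_j|_\infty|r_j|_6^3\le4\nu_j .
\]
Hence $\cL_V\nu_j^q\lesssim\nu_j^q+r_*^{4q}$. By Proposition~\ref{prop:base}(c) and \eqref{eq:maxentry}, at all times
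\[
 (\E\nu_j^q)^{1/q}\lesssim\sqrt\Lambda\,d^{-1/2-1/924}.
\]

Let $\widehat R=\int_0^{2t_0}\dot R\,dt$ and $\widetilde R=R(y)-\widehat R$. Since $\|\dot R\|_2^2\le\Theta_0$, the bound on $\widehat R$ follows. Each $\widetilde R_{ij}-A_{ij}$ is the terminal value of a martingale whose quadratic variation has rate at most $(H^2)_{ij}\le\sqrt{\nu_i\nu_j}$. Apply the Burkholder--Davis--Gundy inequality in $L^{2q}$, and sum over the $d^2$ entries. This gives
\[
 \E\max_{i,j}(\widetilde R_{ij}-A_{ij})^2\lesssim d^{2/q}\sqrt\Lambda\,d^{-1/2-1/924}\le\tau'.
\]
Since $\Theta_*\le\Theta_0+2d\max\widetilde R_{ij}^2+2\|\widehat R\|_2^2$, part~(b) follows.

For (c), note that $\cL_VH=HVH+2R\circ\dot R$ and $\|R\circ\dot R\|\le r_*$. Moreover $\partial_kH=-2D_{r_k}RD_{r_k}$, so
\[
 \sum_k(\partial_kH)^2\preceq4r_*^2\sum_kD_{r_k}^2\preceq4r_*^2I .
\]
For symmetric $Y$ and $0\le p\le10$, Young's inequality in an eigenbasis of $H$ gives $\tr(H^pYH^{10-p}Y)\le\tr(H^{10}Y^2)$. Therefore
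\[
 \cL_V\tr H^{12}\lesssim\tr H^{12}+r_*\|H\|_{11}^{11}+r_*^2\tr H^{10}\lesssim\tr H^{12}+d\,r_*^{12}.
\]
By \eqref{eq:maxentry}, $d\,\E r_*^{12}\lesssim1$. Gronwall's lemma and Proposition~\ref{prop:base}(c) finish the proof.
\end{proof}

\section{The trace norm of the Hessian}\label{sec:trace}

\subsection{A Khintchine inequality}

The next lemma is a version of the bilinear case of \cite[Theorem~3.6]{HP}. We include a proof, using the truncation method of Haagerup and Musat \cite{HM}. Let $\xi',\xi''$ be independent vectors of independent uniform signs.

\begin{lemma}\label{lem:khin}
Let $X_{kl},Y_{kl}$ be symmetric matrices. Suppose that $\|\sum_{k,l}Y_{kl}^2\|\le1$ and that the block matrix $(Y_{kl})$ has operator norm at most $1$. Then
\[
 \sum_{k,l}\langle Y_{kl},X_{kl}\rangle\le1600\,\E\Bigl\|\sum_{k,l}\xi_k'\xi_l''X_{kl}\Bigr\|_1 .
\]
\end{lemma}

\begin{proof}
Put $Y=\sum\xi'_k\xi''_lY_{kl}$. Consider vector-valued multilinear polynomials in the signs, with the $L^2$ norm. Multiplication by a sign $\xi_p$ equals $\partial_p+\partial_p^*$, and $\sum_p\|\partial_pP\|_{L^2}^2\le(\deg P)\|P\|_{L^2}^2$. Thus $\E\langle Q,YP\rangle$ is the sum of
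\[
 \sum_{k,l}\E\langle Y_{kl}Q,\partial_k'\partial_l''P\rangle,\qquad
 \sum_{k,l}\E\langle\partial_k'Q,Y_{kl}\partial_l''P\rangle,
\]
and the same two expressions with $P$ and $Q$ exchanged. If both degrees are at most $5$, the hypotheses bound each expression by $5\|P\|_{L^2}\|Q\|_{L^2}$. Taking $Q=YP$ shows that $\|YP\|_{L^2}\le20\|P\|_{L^2}$ when $\deg P\le3$. Hence $\|Y^2P\|_{L^2}\le400\|P\|_{L^2}$ when $\deg P\le1$.

Let $Z$ be the spectral part of $Y$ outside $[-800,800]$. Then $Z^2\preceq Y^4/800^2$, so $\|ZP\|_{L^2}\le\frac12\|P\|_{L^2}$ when $\deg P\le1$. Put $Z_{kl}=\E\xi_k'\xi_l''Z$. For vectors $v,v_k,w_l$, we have
\[
 \sum_{k,l}|Z_{kl}v|^2\le\E|Zv|^2,\qquad
 \sum_{k,l}v_k^\top Z_{kl}w_l=\E\Bigl\langle\sum_k\xi'_kv_k,Z\sum_l\xi''_lw_l\Bigr\rangle .
\]
So the family $(2Z_{kl})$ again satisfies the hypotheses.

Let $s$ be the supremum of $\sum\langle Y_{kl},X_{kl}\rangle$ over all admissible families. Writing $Y=(Y-Z)+Z$ gives $s\le800\,\E\|\sum\xi'_k\xi''_lX_{kl}\|_1+s/2$.
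\end{proof}

\subsection{A lower bound at the random point}

\begin{proposition}\label{prop:trace}
There is a choice of $t_0$, depending only on $\rho$, such that for small $\delta$ and large $N$ the point \eqref{eq:y} satisfies
\[
 \E\|X(y)\|_1\gtrsim\frac{\sqrt\eps\,\gamma}{\log^4(2+\Lambda)} .
\]
\end{proposition}

\begin{proof}
Let $\xi=(\xi',\xi'')$ be the signs of $(g',g'')$. Put $\bar X(\xi)=\E[X(y)\mid\xi]$, and let $\bar X_p$ be its homogeneous part of degree $p$. We show that $\bar X_2$ is large and that the parts of high degree are small.

For a standard Gaussian variable $g$ and a smooth function $u$ with bounded derivative, integration by parts gives
\begin{equation}\label{eq:ibp}
 \E[\operatorname{sign}(g)u(g)]=\E[w(g)u'(g)],\qquad
 w(s)=e^{s^2/2}\int_{|s|}^\infty e^{-r^2/2}\,dr .
\end{equation}
Here $0\le w\le\sqrt{\pi/2}$ and $\E w(g)=\sqrt{2/\pi}$.

\emph{Step 1: the quadratic part.} By \eqref{eq:ibp}, the coefficient of $\xi'_k\xi''_l$ in $\bar X$ is
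\[
 X_{kl}=\frac{t_0}{64}\E\bigl[\omega_{kl}\,(\partial_k\partial_lX)(y)\bigr],\qquad
 \omega_{kl}=e^{t_0}w(g'_k)w(g''_l)\cos(\sqrt{t_0}\,g'_k)\cos(\sqrt{t_0}\,g''_l).
\]
We have $|\omega_{kl}|\le3$, and $\E\omega_{kl}\ge\frac12$ when $t_0$ is small. Put $v_{kl}=Ma_{kl}$. By \eqref{eq:deriv},
\begin{equation}\label{eq:square}
 F_{kl}^\top(\partial_k\partial_lX)(y)F_{kl}
 =2\langle F_{kl},F_{kl}(y)\rangle^2+4R_{kl}\,(v_{kl}\circ r_k)^\top R\,(v_{kl}\circ r_l),
\end{equation}
where $R=R(y)$.

For the square term, write $\langle F_{kl},F_{kl}(y)\rangle=|F_{kl}|^2+e_{kl}$. Since $|F_{kl}|^2\le\tau\le\kappa$, we may apply \eqref{eq:phi2} with $a=\sqrt{t_0}|F_{kl}|^2/\kappa$ and $s=|F_{kl}(y)-F_{kl}|^2$. By Lemma~\ref{lem:noise}(a),
\[
 \E\sum_{k,l}e_{kl}^2\le\frac{\kappa}{\sqrt{t_0}}\bigl(2\E\Psi(y)+t_0\gamma\bigr)\lesssim\sqrt{t_0}\,f .
\]
The Cauchy--Schwarz inequality now gives
\[
 2\sum_{k,l}\E\bigl[\omega_{kl}\langle F_{kl},F_{kl}(y)\rangle^2\bigr]\ge(1-Ct_0^{1/4})f .
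\]
Fix $t_0$ so that the right side is at least $\frac34f$.

By symmetry in $k$ and $l$, the second terms in \eqref{eq:square} have total absolute value at most $4\sum|R_{kl}||v_{kl}\circ r_k|^2$. Split $r_k=\widetilde r_k+\widehat r_k$ as in Lemma~\ref{lem:noise}(b). We have
\[
 \sum_{k,l}|R_{kl}||v_{kl}|^2\le\|R\|_2\sqrt f\le\gamma,\qquad
 \sum_l|v_{kl}\circ\widehat r_k|^2=\|D_{\widehat r_k}MD_{a_k}A\|_2^2\le\tau|\widehat r_k|^2 .
\]
So the expected total is $O(\tau'\gamma+\tau^2d)$. Since $\Lambda\le\sqrt f$ and $f\gtrsim1$, this is $O((\delta+d^{-10^{-5}})f)$. For small $\delta$ and large $N$, we conclude that
\[
 \sum_{k,l}\langle F_{kl}F_{kl}^\top,X_{kl}\rangle\gtrsim f .
\]

We now check the hypotheses of Lemma~\ref{lem:khin}. First, $\sum(F_{kl}F_{kl}^\top)^2=K$ has norm $O(f/(\eps d))$. Second, for every vector $v$,
\[
 \sum_l\langle v,F_{kl}\rangle^2=|AD_{a_k}M^{1/2}v|^2\le\tau|v|^2 .
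\]
By Cauchy--Schwarz and $F_{kl}=F_{lk}$, the block matrix $(F_{kl}F_{kl}^\top)$ has norm at most $\tau\le\sqrt{f/(\eps d)}$. The lemma therefore applies to $Y_{kl}=c\sqrt{\eps d/f}\,F_{kl}F_{kl}^\top$. Since $\sum\xi'_k\xi''_lX_{kl}$ is the part of $\bar X_2$ that is odd in $\xi'$, we obtain
\begin{equation}\label{eq:quadratic}
 \E\|\bar X_2\|_1\gtrsim\sqrt{\eps df}=\sqrt\eps\,\gamma .
\end{equation}

\emph{Step 2: the parts of high degree.} Let $J$ run through the $10$-element subsets of the $2d$ signs, and let $\xi^J$ be the product of the signs in $J$. By Parseval's identity, followed by \eqref{eq:ibp} in each variable of $J$,
\[
 \sum_{p\ge10}\E\|\bar X_p\|_2^2
 \le\sum_J\E\bigl\|\E[\xi^JX(y)\mid\xi_{J^c}]\bigr\|_2^2
 \lesssim\sum_{k_1,\dots,k_{10}}\E\|(\partial_{k_1}\cdots\partial_{k_{10}}H)(y)\|_2^2 .
\]
The entries on the right are, up to sign, derivatives of $G$ of order $12$. By \eqref{eq:deriv}, each is a sum of $11!$ cyclic products $\pm R_{i_1i_2}R_{i_2i_3}\cdots R_{i_{12}i_1}$. For a fixed cyclic order, the squares of these products sum to $\tr H^{12}$. Lemma~\ref{lem:noise}(c) thus gives
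\begin{equation}\label{eq:tail}
 \sum_{p\ge10}\E\|\bar X_p\|_2^2\lesssim\Lambda^{21}.
\end{equation}

\emph{Step 3: extraction.} For $|s|\le1$, the function $\sum_ps^p\bar X_p$ is an average of copies of $\bar X$ with some signs flipped. Its expected trace norm is therefore at most $\E\|\bar X\|_1\le\E\|X(y)\|_1$. Let $p_0\ge10$ and $|s|\le\frac12$. By \eqref{eq:tail} and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$,
\[
 \E\Bigl\|\sum_{p\le p_0}s^p\bar X_p\Bigr\|_1\le\E\|X(y)\|_1+C2^{-p_0}\Lambda^{11}\sqrt d .
\]
Markov's inequality for derivatives of polynomials holds in any normed space, by duality. Applying it twice gives
\[
 \E\|\bar X_2\|_1\lesssim p_0^4\bigl(\E\|X(y)\|_1+2^{-p_0}\Lambda^{11}\sqrt d\bigr).
\]
Since $\sqrt\eps\,\gamma\ge\Lambda\sqrt d\gtrsim\sqrt d$, the choice $p_0=\lceil C\log(2+\Lambda)\rceil$ with $C$ large makes the last term negligible against \eqref{eq:quadratic}.
\end{proof}

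\begin{proof}[Proof of Theorem~\ref{thm:det}]
Assume \eqref{eq:assume}, and put $\ell=\log(2+\Lambda)$. Average Lemma~\ref{lem:gain} over the point \eqref{eq:y}. By Proposition~\ref{prop:base}(a), Lemma~\ref{lem:noise} and Proposition~\ref{prop:trace},
\[
 \tau d\ge ct\sqrt\eps\,\gamma\,\ell^{-4}-Ct^2\gamma-C\tau'd\qquad(0<t\le\tfrac12).
\]
Taking $t$ to be a small constant multiple of $\sqrt\eps\,\ell^{-4}$ gives
\[
 \tau'd\gtrsim\eps\gamma\,\ell^{-8}=\Lambda\sqrt d\,\ell^{-8}\gtrsim\sqrt{\Lambda d}.
\]
On the other hand, $\tau'd\lesssim(\delta+d^{-10^{-5}})\sqrt{\Lambda d}$, because $\Lambda\gtrsim1$. This is impossible for small $\delta$ and large $N$. Hence \eqref{eq:assume} fails, and $\max G_W>\sigma\delta\sqrt N/16$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

In this section, constants depend only on $\eta$. We write $\bar\lambda=n/m$ and $\lambda_B=\prod_{a\in B}\lambda_a$. Let $Q$ be the $m\times n$ matrix with rows $\sqrt{\lambda_a}\,u_a^\top$. Then $P=QQ^\top$ is an orthogonal projection of rank $n$, with $P_{aa}=\lambda_a\le1$ and $\det P_B=\lambda_Bc_B$.

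\subsection{The universal lower bound}

We compare a determinantal measure with a product measure. The following identity connects this comparison to Theorem~\ref{thm:det}.

\begin{lemma}\label{lem:dpp}
For $0\le t\le1$ and $|B|\le n$, put $\mu(B)=t^{|B|}(1-t)^{n-|B|}\det P_B$. This is a probability measure under which $|B|$ is binomial with parameters $n,t$. For all $x,p\in\R^m$,
\begin{equation}\label{eq:dpp}
 \det\bigl(I+D_x(tP-D_p)\bigr)=\sum_B\mu(B)\prod_{a=1}^m\bigl(1+x_a(\mathbf 1_B(a)-p_a)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Expanding in principal minors gives
\[
 \sum_B\mu(B)\prod_{a\in B}v_a=\det\bigl((1-t)I_n+tQ^\top D_vQ\bigr)=\det\bigl(I+t(D_v-I)P\bigr).
\]
Constant vectors $v$ give the first assertion. For \eqref{eq:dpp}, take $v_a=1+x_a/(1-x_ap_a)$ and multiply by $\prod_a(1-x_ap_a)$. The exceptional values follow by continuity.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
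Fix a decomposition, and write $\cM=\max_{|B|=j}c_B=e^\Delta L_{m,n,j}$. We may assume $\Delta\le n^{2/3}$. Put $z_a=\lambda_a-\bar\lambda$ and $z(B)=\sum_{a\in B}z_a$, so that $z([m])=0$.

We first bound the smaller selections. Let $|B|=i\le j$. Projecting away from the span of $\{u_a:a\in B\}$ and applying Cauchy--Binet gives
\begin{equation}\label{eq:extend}
 \binom{n-i}{j-i}c_B=\sum_{B'\supseteq B,\ |B'|=j}\lambda_{B'\setminus B}\,c_{B'}
 \le\cM\,e_{j-i}(\lambda_a:a\notin B),
\end{equation}
where $e_k$ is the elementary symmetric polynomial. (If these vectors are dependent, both sides of the identity vanish.) The weights outside $B$ sum to $(m-i)\bar\lambda-z(B)$. Maclaurin's inequality and $1-u\le e^{-u}$ therefore yield
\begin{equation}\label{eq:smaller}
 c_B\le e^\Delta L_{m,n,i}\,e^{-\theta_iz(B)},\qquad
 \theta_i=\frac{j-i}{(m-i)\bar\lambda}\in[0,1].
\end{equation}
The case $i=0$ is \eqref{eq:avg}, that is, $\Delta\ge0$.

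Next we show that the weights are nearly equal. Put $s=j/((m-j)\bar\lambda)$, which is bounded above and below. The function $u\mapsto\log(1+su)$ is uniformly concave on $[0,1]$, so
\[
 e_j(\lambda)\le s^{-j}\prod_a(1+s\lambda_a)\le s^{-j}(1+s\bar\lambda)^me^{-c|z|^2}
 \le(m+1)\binom mj\bar\lambda^je^{-c|z|^2}.
\]
The last step holds because the $j$-th term is the largest in the expansion of $(1+s\bar\lambda)^m$. With \eqref{eq:extend} for $i=0$, this gives
\begin{equation}\label{eq:weights}
 |z|^2\lesssim\Delta':=\Delta+\log n .
\end{equation}

Now take $t=\eta/16$ in Lemma~\ref{lem:dpp}. Put $\bar p=t\bar\lambda$, and let $\theta_*$ be the value of $\theta_i$ at the real point $i=tn$. Define
\[
 w_a=\frac{\lambda_a}{\bar\lambda}e^{-\theta_*z_a},\qquad
 p_a=\frac{\bar pw_a}{1-\bar p+\bar pw_a}.
\]
Let $\mu_0$ be the law of the random set that contains each $a$ independently with probability $p_a$. Taylor's formula gives $\sum_aw_a=m+O(|z|^2)$. Consequently,
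\[
 \prod_a(1-\bar p+\bar pw_a)\le e^{C|z|^2},\qquad \sum_ap_a\le2tn
\]
for large $n$. Write $b_{n,t}$ for the binomial mass function. For $|B|=i\le j$, \eqref{eq:smaller} gives
\begin{equation}\label{eq:compare}
 \mu(B)\le e^{\Delta+C|z|^2}\,\frac{b_{n,t}(i)}{b_{m,\bar p}(i)}\,e^{(\theta_*-\theta_i)z(B)}\,\mu_0(B).
\end{equation}

Let $\mathrm{KL}$ denote the binary relative entropy. The standard entropy estimates bound the quotient in \eqref{eq:compare} by $(m+1)e^{-h(i)}$, where
\[
 h(i)=n\,\mathrm{KL}(i/n\,\|\,t)-m\,\mathrm{KL}(i/m\,\|\,\bar p).
\]
Both $h$ and $h'$ vanish at $tn$, and $h''(i)=\frac1{n-i}-\frac1{m-i}\gtrsim\frac1n$. Hence $h(i)\ge c(i-tn)^2/n$. On the other hand,
\[
 |(\theta_*-\theta_i)z(B)|\lesssim\frac{|i-tn|}{n}\sqrt n\,|z| .
\]
Completing the square and using \eqref{eq:weights}, we find that $\mu(B)\le e^{C\Delta'}\mu_0(B)$ whenever $|B|\le j$.

Let $W=tP-D_p$ and $x\in[-1,1]^m$. The product in \eqref{eq:dpp} is nonnegative, has mean $1$ under $\mu_0$, and is at most $2^{|B|}e^{2tn}$. The sets with $|B|>j$ therefore contribute at most
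\[
 e^{2tn}2^{-j}\sum_B4^{|B|}\mu(B)=e^{2tn}2^{-j}(1+3t)^n\le1 .
\]
Thus
\begin{equation}\label{eq:Wupper}
 \det(I+D_xW)\le e^{C\Delta'}+1\qquad(x\in[-1,1]^m).
\end{equation}
As a difference of two positive semidefinite contractions, $W$ has norm at most $1$. Its off-diagonal entries give
\[
 \tr W^2\ge t^2\Bigl(n-\sum_a\lambda_a^2\Bigr)=t^2\bigl(n(1-\bar\lambda)-|z|^2\bigr)\gtrsim m .
\]
Theorem~\ref{thm:det} and \eqref{eq:Wupper} now imply $\Delta'\gtrsim\sqrt n$. Hence $\Delta\gtrsim\sqrt n$ for large $n$.
\end{proof}

\subsection{The upper bound from Haar frames}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
As in \cite{Zhang}, let $Q$ be formed by the first $n$ columns of a Haar matrix in $O(m)$. Let $\lambda_a$ and $u_a$ be the squared lengths and the directions of its rows. Almost surely, this is a unit decomposition with positive weights.

Fix $B$ with $|B|=j$. The rows of the Haar matrix indexed by $B$ may be realised as $(ZZ^\top)^{-1/2}Z$, where $Z$ is a standard Gaussian $j\times m$ matrix. This matrix is independent of $ZZ^\top$. If $Z_1$ denotes the first $n$ columns of $Z$, then
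\[
 \det(Z_1Z_1^\top)=\det P_B\cdot\det(ZZ^\top),
\]
with independent factors on the right. By Gram--Schmidt, $\det(ZZ^\top)$ is a product of independent chi-square variables with $m,m-1,\dots,m-j+1$ degrees of freedom, and likewise for $Z_1$ with $n$ in place of $m$.

Put $h=\log\frac{en}{n-j+1}$, so that $\sum_{a<j}\frac1{n-a}\le h$. For every positive integer $s$,
\[
 \E(\det P_B)^s=\prod_{\ell=0}^{s-1}\prod_{a=0}^{j-1}\frac{n-a+2\ell}{m-a+2\ell}
 \le\bigl(\bar\lambda^jL_{m,n,j}\bigr)^se^{s^2h}.
\]
Sum over the at most $2^m$ selections, and take $s=\lceil\sqrt{m/h}\rceil$. Jensen's inequality gives
\[
 \E\log\max_{|B|=j}\det P_B\le\log(\bar\lambda^jL_{m,n,j})+\frac ms+sh
 \le\log(\bar\lambda^jL_{m,n,j})+C\sqrt{nh}.
\]
Each $\lambda_a$ is distributed as a quotient of (dependent) chi-square variables with $n$ and $m$ degrees of freedom. Since $\E|\log(\chi_r^2/r)|\lesssim r^{-1/2}$, we have $\E\sum_a|\log(\lambda_a/\bar\lambda)|\lesssim\sqrt n$. Finally $c_B=\det P_B/\lambda_B$, so
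\[
 \E\log\max_{|B|=j}c_B\le\log L_{m,n,j}+C\sqrt{nh}.
\]
Some outcome attains this bound.
\end{proof}

Applying \eqref{eq:Wupper} to such an outcome with $m=2n$ and $j=\lfloor n/2\rfloor$ shows that, for small $\rho$, the order $\sqrt N$ in Theorem~\ref{thm:det} cannot be improved.

\section{Consequences for simplex volumes}\label{sec:cons}

Since $\DR(m,n,j)=\sqrt{\cD(m,n,j)}/j!$, all our bounds transfer to the simplex-volume constants. It remains to prove the two corollaries.

\subsection{The number of labels in a counterexample}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Adding a copy of a vector with weight zero does not change the largest Gram determinant. Hence $\cD(m,n,n)$ is nonincreasing in $m$. Put $\ell(m)=\log\bigl(2^nL_{m,n,n}/(n+1)\bigr)$. Since $4^n/(2n+1)\le\binom{2n}n\le4^n$, we have $|\ell(2n)|\le\log(n+1)$. For large $n$ and $2n\le m\le3n$,
\[
 \ell(m+1)-\ell(m)=n\log\Bigl(1+\frac1m\Bigr)+\log\Bigl(1-\frac n{m+1}\Bigr)\in\Bigl[-\frac15,-\frac1{15}\Bigr].
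\]
Theorem~\ref{thm:main} with $\eta=\frac13$ gives, in this range,
\[
 c\sqrt n-\frac{m-2n}5\le\log\frac{2^n\,\cD(m,n,n)}{n+1}\le C\sqrt{n\log n}-\frac{m-2n}{15}.
\]
The left side is positive at $m=2n+\lfloor c\sqrt n\rfloor$. The right side is negative at $m=2n+\lceil16C\sqrt{n\log n}\rceil$.
\end{proof}

\subsection{Arbitrarily many labels}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Draw $2n$ vectors independently from a given decomposition, choosing $u_a$ with probability $\lambda_a/n$. By Cauchy--Binet, any $n$ of the draws have expected squared determinant $n!/n^n$. Fix an outcome in which the mean squared determinant over the $\binom{2n}n$ selections is at least $n!/n^n$.

These $2n$ vectors span $\R^n$. A linear map turns them into the rows of a matrix $Q$ with $Q^\top Q=I_n$, and does not change the ratio of the largest squared determinant to the mean. With $P=QQ^\top$, this ratio is $\binom{2n}n\max_{|B|=n}\det P_B$.

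Apply Theorem~\ref{thm:det} to $W=P-\frac12I$, with $\rho=\frac14$. In \eqref{eq:dpp} with $t=1$ and $p_a=\frac12$, the products are nonnegative and sum to $4^n$ over all subsets of $[2n]$. Hence $4^n\max_{|B|=n}\det P_B\ge e^{c\sqrt n}$, and the ratio is at least $e^{c\sqrt n}/(2n+1)$. A maximising selection is linearly independent, so it uses $n$ distinct original labels. Decreasing $c$ absorbs the factor $2n+1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BH} H.~F. Bohnenblust and E.~Hille, On the absolute convergence of Dirichlet series, \emph{Ann. of Math.} 32 (1931), 600--622.
\bibitem{DR} A.~Dvoretzky and C.~A. Rogers, Absolute and unconditional convergence in normed linear spaces, \emph{Proc. Nat. Acad. Sci. U.S.A.} 36 (1950), 192--197.
\bibitem{FNZ} F.~Fodor, M.~Nasz\'odi and T.~Zarn\'ocz, On the volume bound in the Dvoretzky--Rogers lemma, \emph{Pacific J. Math.} 301 (2019), 89--99.
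\bibitem{GMS} B.~Gonz\'alez Merino and M.~Schymura, On the reverse isodiametric problem and Dvoretzky--Rogers-type volume bounds, \emph{RACSAM} 114 (2020); arXiv:1804.05009.
\bibitem{HM} U.~Haagerup and M.~Musat, On the best constants in noncommutative Khintchine-type inequalities, \emph{J. Funct. Anal.} 250 (2007), 588--624.
\bibitem{HP} U.~Haagerup and G.~Pisier, Bounded linear operators between $C^*$-algebras, \emph{Duke Math. J.} 71 (1993), 889--925.
\bibitem{Lewis} D.~R. Lewis, Finite dimensional subspaces of $L_p$, \emph{Studia Math.} 63 (1978), 207--212.
\bibitem{LM} S.~Lovett and R.~Meka, Constructive discrepancy minimization by walking on the edges, \emph{SIAM J. Comput.} 44 (2015), 1573--1582.
\bibitem{PS} A.~Pe{\l}czy\'nski and S.~J. Szarek, On parallelepipeds of minimal volume containing a convex symmetric body in $\R^n$, \emph{Math. Proc. Cambridge Philos. Soc.} 109 (1991), 125--148.
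\bibitem{Subag} E.~Subag, Following the ground states of full-RSB spherical spin glasses, \emph{Comm. Pure Appl. Math.} 74 (2021), 1021--1044.
\bibitem{Zhang} H.~Zhang, Sharp minimax Gram-determinant asymptotics for labelled unit decompositions of the identity and recent developments on Makai's conjecture, arXiv:2610.10979 (2026).
\end{thebibliography}

\end{document}
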